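\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hor}{\mathcal{H}}
\newcommand{\Ver}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HorD}{\tilde{D}^{\Hor}}
\newcommand{\Vext}{\tilde{V}_{\mathrm{ext}}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\SO}{SO}

\title{A Short Proof of Reduction by Symmetry for Obstacle Avoidance\\
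on Riemannian Homogeneous Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the Goodman--Colombo reduction theorem for
variational obstacle avoidance on a Riemannian homogeneous space $G/K$. We
apply Koszul's computation once, to the degenerate metric that $G$ inherits
from $G/K$, and obtain the reduced equations by substitution. The proof treats
Lie groups and homogeneous spaces together. It requires no lifted variational
problem, no formula of O'Neill, and no structure theory of invariant
connections. We then recover the variational principle on $G$ and the equations
for bi-invariant metrics, symmetric spaces and the sphere $S^2$.
\end{abstract}

\section{Introduction}

Riemannian cubics, the critical curves of the total squared covariant
acceleration, are a standard tool for interpolation and path planning on
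manifolds \cite{NHP,CSL}. Bloch, Camarinha and Colombo \cite{BCC1,BCC2} added a
potential to the cost in order to keep such curves away from obstacles. The
resulting Euler--Lagrange equation has order four, and when a Lie group acts
transitively by isometries one would like to rewrite it on a fixed vector
space. Reductions of cubics by symmetry were studied by Gay-Balmaz, Holm,
Meier, Ratiu and Vialard \cite{GB1,GB2}, and, for quotients of groups with
bi-invariant metrics, by Zhang and Noakes \cite{ZN}.

Goodman and Colombo \cite{GC} obtained the reduced equations, with a potential,
whenever $G$ has a left-invariant metric and $\pi:G\to G/K$ is a Riemannian
submersion. This is their main result, \cite[Proposition 4.13]{GC}, and its case
$K=\{e\}$ is their reduction on Lie groups. Their proof first treats the group.
It then lifts the variational problem from $G/K$ to $G$, compares the two
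Levi-Civita connections through O'Neill's tensor \cite{ONeill}, establishes the
symmetries of two auxiliary $4$-tensors, computes a first variation, and
left-translates the outcome.

Two shorter routes can be assembled from the literature. One may lift the
differential equation instead of the variational problem, as in \cite{ZN} and as
noted in \cite{GC}. This still requires the Levi-Civita connection of $G$,
O'Neill's comparison with that of $G/K$, and a comparison of curvatures.
Alternatively, one may quote Nomizu's description of invariant connections
\cite{Nomizu}, \cite[Chapter X]{KN}, together with Schlarb's formula for them
along horizontal lifts \cite[Section 4]{Schlarb}. Then the quoted results contain
all of the work. Moreover, the second assumes that the horizontal subspace is
$\Ad_K$-invariant, which is not a hypothesis of \cite{GC}.

We replace these steps by one observation. A left-invariant vector field on $G$
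need not descend to $G/K$, but its image under $\pi_*$ is always a vector field
\emph{along} $\pi$. These images have constant inner products, so the usual
computation of the connection of a Lie group applies to them unchanged. This
leads to the following results. (i) Lemmas \ref{lem:frame} and \ref{lem:coeff}
find the connection and curvature of $G/K$ from the defining properties of the
Levi-Civita connection. (ii) Theorem \ref{thm:main}, the reduction theorem under
its original hypotheses, follows by substitution. Its proof uses nothing that
comes after it. (iii) Proposition \ref{prop:var} recovers the variational
principle on $G$, which in \cite{GC} is a step towards the reduction.

The contribution is the proof. The formulas for the connection and curvature in
Lemma \ref{lem:frame} are classical \cite{Nomizu,KN}; see \cite[Section 3]{CSV}
for an account without reductivity. The method is a form of Cartan's moving
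frames, and Koszul's expression is a known tool for degenerate metrics
\cite{Stoica}. The degenerate metric used here is the kinetic energy of the
first-order lifted problem in \cite{GC2}, and Colombo \cite{Colombo} writes the
equation of cubics on complex projective space in the frame that we, too,
denote by $E_g$.

Section \ref{sec:geo} contains the background and the two lemmas. The theorem is
proved at the start of Section \ref{sec:red}. Sections \ref{sec:var},
\ref{sec:bi} and \ref{sec:S2} deal with the variational principle, the
bi-invariant and symmetric cases, and the sphere.

\section{Riemannian Manifolds}\label{sec:geo}

Let $H$ be a Riemannian manifold with Levi-Civita connection $\nabla$ and
curvature $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$. Given a smooth map
$f:N\to H$, a \emph{vector field along $f$} is a section of $f^*TH$. We write
$\nabla$ also for the induced connection on such fields, and $D_t$ when $f$ is a
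curve. For vector fields $U,W$ on $N$ and $X,Y$ along $f$,
\begin{align}
U\langle X,Y\rangle&=\langle\nabla_UX,Y\rangle+\langle X,\nabla_UY\rangle,
\label{metric}\\
f_*[U,W]&=\nabla_U(f_*W)-\nabla_W(f_*U),\label{torsion}\\
R(f_*U,f_*W)X&=\nabla_U\nabla_WX-\nabla_W\nabla_UX-\nabla_{[U,W]}X.\label{curv}
\end{align}
These express metric compatibility, the absence of torsion and the definition
of $R$. In each, the difference of the two sides is tensorial in $U$ and $W$, and
for coordinate fields they are the textbook rules for curves and families of
curves \cite[Chapters 5--7]{Lee}. They are the only facts about connections
needed for the reduction theorem.

\subsection{Riemannian geometry on homogeneous spaces}

Let $G$ be a Lie group with Lie algebra $\g$, and let $K$ be a closed subgroup
with Lie algebra $\s$. We write $gu:=L_{g*}u$ and identify $u\in\g$ with the
left-invariant field $g\mapsto gu$. As in \cite{GC}, we assume:
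\begin{quote}
\textbf{H1:} $G$ has a left-invariant Riemannian metric, and $H=G/K$ has a metric
for which the projection $\pi:G\to H$ is a Riemannian submersion.
\end{quote}
Let $\h=\s^\perp$, let $\Hor$ and $\Ver$ be the orthogonal projections of $\g$
onto $\h$ and $\s$, and define $\ad^\dagger$ by
$\langle\ad^\dagger_uv,w\rangle=\langle v,[u,w]\rangle$. For $u\in\g$, let $Eu$ be
the vector field along $\pi$ whose value at $g$ is
\[
E_gu:=\pi_*(gu)\in T_{\pi(g)}H.
\]
The vertical and horizontal spaces at $g$ are $g\s$ and $g\h$. So \textbf{H1} says
that $E_g$ vanishes on $\s$ and maps $\h$ isometrically onto $T_{\pi(g)}H$. Thus
$\langle Eu,Ev\rangle=\langle u,\Hor v\rangle$ is constant on $G$. Also, for
$X\in T_{\pi(g)}H$ and $y\in\g$, taking first $w\in\s$ and then $w\in\h$ shows that
\begin{equation}\label{test}
\langle X,E_gw\rangle=\langle y,w\rangle\ \text{ for all }w\in\g
\quad\Longrightarrow\quad y\in\h\ \text{ and }\ X=E_gy.
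\end{equation}

\begin{lemma}\label{lem:frame}
For $u,v\in\g$ set
$\Lambda_uv:=\frac12\big(\Hor[u,v]-\ad^\dagger_u\Hor v-\ad^\dagger_v\Hor u\big)$.
Then $\Lambda_uv\in\h$, and for all $w\in\g$,
\begin{equation}\label{frame}
\nabla_u(Ev)=E(\Lambda_uv),\qquad
R(Eu,Ev)Ew=E\big([\Lambda_u,\Lambda_v]w-\Lambda_{[u,v]}w\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $C(u,v,w)=\langle\nabla_u(Ev),Ew\rangle$. By \eqref{metric}, $C$ is skew in its
last two arguments. By \eqref{torsion},
$C(u,v,w)-C(v,u,w)=\langle[u,v],\Hor w\rangle$. Subtracting from this identity its
instances for $(u,w,v)$ and $(v,w,u)$ gives
\[
2C(u,v,w)=\langle[u,v],\Hor w\rangle-\langle[u,w],\Hor v\rangle
-\langle[v,w],\Hor u\rangle=2\langle\Lambda_uv,w\rangle .
\]
By \eqref{test}, $\Lambda_uv\in\h$ and the first formula holds. Inserting it in
\eqref{curv} gives the second.
\end{proof}

The reduced equations of \cite{GC} are written with the following operations,
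where $u,v\in\g$ and $x,y,z\in\h$:
\begin{gather}
\nabla^\g_uv:=\tfrac12\big([u,v]-\ad^\dagger_uv-\ad^\dagger_vu\big),\qquad
\nabla^\h_xy:=\Hor\nabla^\g_xy,\notag\\
\tilde Q(x,y)z:=\nabla^\h_x\nabla^\h_yz-\nabla^\h_y\nabla^\h_xz
-\Hor\nabla^\g_{[x,y]}z+2\Hor\nabla^\g_z\big(\Ver\nabla^\g_xy\big).\label{Qdef}
\end{gather}
Formula \eqref{Qdef} is the definition $\tilde Q(x,y)z=Q(x,y)z+2A_zA_xy$ of
\cite{GC}, written out on left-invariant fields. The next lemma only matches
this notation with ours.

\begin{lemma}\label{lem:coeff}
For $x,y,z\in\h$ and $\nu\in\s$,
\[
\nabla^\h_xy=\Lambda_xy,\qquad \Lambda_\nu z=\Hor[\nu,z],\qquad
\tilde Q(x,y)z=[\Lambda_x,\Lambda_y]z-\Lambda_{[x,y]}z .
\]
\end{lemma}

\begin{proof}
By definition $\nabla^\g_xy=\Lambda_xy+\frac12\Ver[x,y]$. As $\Lambda_xy\in\h$, this
gives the first identity and $2\Ver\nabla^\g_xy=\Ver[x,y]$. Since $E\nu=0$, Lemma
\ref{lem:frame} gives $\Lambda_z\nu=0$, so
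$\Lambda_\nu z=\Lambda_\nu z-\Lambda_z\nu=\Hor[\nu,z]$. Now take $\nu=\Ver[x,y]$. The
last two terms of \eqref{Qdef} add up to
\[
-\Lambda_{\Hor[x,y]}z-\Hor\big(\nabla^\g_\nu z-\nabla^\g_z\nu\big)
=-\Lambda_{\Hor[x,y]}z-\Hor[\nu,z]=-\Lambda_{[x,y]}z.\qedhere
\]
\end{proof}

\section{Reduction in the Variational Obstacle Avoidance Problem}\label{sec:red}

Let $V:H\to\R$ be smooth, and let $\Omega$ be the set of $C^1$, piecewise smooth
curves $q:[a,b]\to H$ with prescribed positions and velocities at $a$ and $b$.
The obstacle avoidance problem is to minimize
\[
J(q)=\int_a^b\Big(\frac12\|D_t\dot q\|^2+V(q)\Big)dt
\]
over $\Omega$. A \emph{modified cubic} with respect to $V$ is a smooth solution of
the associated Euler--Lagrange equation \cite{BCC1},
\begin{equation}\label{cubic}
D_t^3\dot q+R(D_t\dot q,\dot q)\dot q+\grad V(q)=0 .
\end{equation}
A \emph{horizontal lift} of $q$ is a $C^1$ curve $g$ in $G$ with $\pi\circ g=q$ and
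$g^{-1}\dot g\in\h$. The obstacle enters through the second hypothesis of
\cite{GC}:
\begin{quote}
\textbf{H2:} There are $g_0\in G$ and a smooth $\Vext:G\times G\to\R$ with
$\Vext(g,g_0)=V(\pi(g))$ and $\Vext(kg,kg')=\Vext(g,g')$ for all $k,g,g'\in G$.
\end{quote}
We write $F(h):=L_{h^{-1}*}\grad_1\Vext(h,e)\in\g$, where $\grad_1$ is the gradient
in the first variable.

\begin{theorem}[Goodman--Colombo {\cite[Proposition 4.13]{GC}}]\label{thm:main}
Assume \textbf{H1} and \textbf{H2}, and let $g$ be a horizontal lift of
$q\in\Omega$. Put $\xi=g^{-1}\dot g$ and $h=g_0^{-1}g$. Then $q$ is a modified cubic
with respect to $V$ if and only if the following system holds on $[a,b]$, its
first equation defining $\eta$:
\begin{align}
\dot\xi&=\eta+\Hor(\ad^\dagger_\xi\xi),\label{red1}\\
0&=\ddot\eta+2\nabla^\h_\xi\dot\eta+\nabla^\h_\eta\eta
+\nabla^\h_{\Hor(\ad^\dagger_\xi\xi)}\eta+\nabla^\h_\xi\nabla^\h_\xi\eta
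+\tilde Q(\eta,\xi)\xi+F(h),\label{red2}\\
\dot h&=h\xi.\label{red3}
\end{align}
\end{theorem}

\begin{proof}
Solutions of the system are smooth. If $q$ is smooth then so is $g$, because
$\dot g$ is a smooth function of $(g,\dot q)$. We may therefore assume that all
curves are smooth. Equation \eqref{red3} holds because $g_0$ is constant.

For a curve $x$ in $\h$, the product rule in a basis of $\h$ and the two lemmas
give
\begin{equation}\label{Dt}
D_t(E_gx)=E_g(\D x),\qquad\text{where }\ \D x:=\dot x+\nabla^\h_\xi x .
\end{equation}
Now $\dot q=E_g\xi$, and \eqref{red1} says that $\eta=\D\xi$. Hence
$D_t\dot q=E_g\eta$ and $D_t^3\dot q=E_g\D^2\eta$, and the lemmas also give
$R(D_t\dot q,\dot q)\dot q=E_g\tilde Q(\eta,\xi)\xi$.

By \textbf{H2}, $V(\pi(g\Exp(sw)))=\Vext(h\Exp(sw),e)$ for all $w\in\g$, where
$\Exp$ is the Lie exponential. Differentiating at $s=0$ gives
$\langle\grad V(q),E_gw\rangle=\langle F(h),w\rangle$. By \eqref{test}, $F(h)\in\h$
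and $\grad V(q)=E_gF(h)$. Altogether,
\begin{equation}\label{identity}
D_t^3\dot q+R(D_t\dot q,\dot q)\dot q+\grad V(q)
=E_g\big(\D^2\eta+\tilde Q(\eta,\xi)\xi+F(h)\big).
\end{equation}
The vector in parentheses lies in $\h$, on which $E_g$ is injective. It equals the
right-hand side of \eqref{red2}, by \eqref{red1} and
$\D^2\eta=\ddot\eta+2\nabla^\h_\xi\dot\eta+\nabla^\h_{\dot\xi}\eta
+\nabla^\h_\xi\nabla^\h_\xi\eta$.
\end{proof}

\begin{remark}\label{rem:group}
For $K=\{e\}$ we have $\Hor=\mathrm{id}$, $\nabla^\h=\Lambda=\nabla^\g$ and
$\tilde Q=R$. Lemma \ref{lem:frame} then says that $\nabla^\g$ is the Levi-Civita
connection of $G$ on left-invariant fields, and Theorem \ref{thm:main} is the
reduction on Lie groups \cite[Proposition 3.4]{GC}. If $G$ also has a
bi-invariant metric $\langle u,v\rangle_{\mathrm{Bi}}=\langle\beta u,v\rangle$, then
for any $K$ we have
$F(h)=\beta\big(L_{h^{-1}*}\grad_1^{\mathrm{Bi}}\Vext(h,e)\big)$, since both sides
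represent the same differential. This gives \cite[Proposition 3.9]{GC}.
\end{remark}

\subsection{The variational principle on the Lie group}\label{sec:var}

For completeness we also derive the variational statements
\cite[Theorem 4.4 and Proposition 4.10]{GC}. Let $g$ be a horizontal lift of
$q\in\Omega$, with $\xi$, $\D$ and $\eta=\D\xi$ as above. We use $\Hor$ also for the
horizontal projection of $TG$, and we extend $\tilde Q$ by left translation. Let
$\HorD_t$ be the horizontal part of the Levi-Civita derivative of $G$ along $g$.
By Remark \ref{rem:group},
\begin{equation}\label{HorD}
\HorD_t(gx)=g\,\Hor(\dot x+\nabla^\g_\xi x)=g\,\D x
\end{equation}
for every curve $x$ in $\h$. In particular $\|\HorD_t\dot g\|=\|D_t\dot q\|$.

Given a smooth $\tilde V:G\to\R$, define
\[
\tilde J(g)=\int_a^b\Big(\frac12\|D_t\dot q\|^2+\tilde V(g)\Big)dt,
\qquad q=\pi\circ g,
\]
on all $C^1$, piecewise smooth curves in $G$. On horizontal curves this is the
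lifted functional of \cite{GC}, with the factor $\frac12$ of $J$ restored. We
consider variations $g_s$ of $g$ with $\pi\circ g_s\in\Omega$, and call such a
variation \emph{basic} if every $g_s$ is horizontal.

\begin{proposition}\label{prop:var}
Consider either
\begin{enumerate}
\item[(a)] $\tilde V=V\circ\pi$ and basic variations of $g$, or
\item[(b)] any smooth $\tilde V$ and variations whose field $\delta g$ is horizontal.
\end{enumerate}
Then $g$ is critical for $\tilde J$ if and only if it is smooth and
\begin{equation}\label{lifted}
(\HorD_t)^3\dot g+\tilde Q(\HorD_t\dot g,\dot g)\dot g+\Hor(\grad\tilde V(g))=0 .
\end{equation}
If $\tilde V=V\circ\pi$, this holds if and only if $q$ is a modified cubic with
respect to $V$.
\end{proposition}

\begin{proof}
Write $\delta q=E_gx$ with $x=\Hor(g^{-1}\delta g)$. Then $x$ is $C^1$ and piecewise
smooth, and $x=\dot x=0$ at $a$ and $b$. Every such curve in $\h$ occurs. In (b),
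take $g_s=g\Exp(sx)$. In (a), take the horizontal lifts of $\pi(g\Exp(sx))$ that
start at $g(a)$; they exist for small $s$ by smooth dependence of solutions of
differential equations on parameters.

Let $P=\Hor(g^{-1}\grad\tilde V(g))$. In both cases
$d\tilde V(\delta g)=\langle P,x\rangle$, since either $\grad\tilde V$ or $\delta g$
is horizontal. The rest is the classical first variation on $H$
\cite{NHP,CSL,BCC1}. By \eqref{torsion} and \eqref{curv},
$D_sD_t\dot q=D_t^2\delta q+R(\delta q,\dot q)\dot q$ at $s=0$. The form
$\langle R(X,\dot q)\dot q,Y\rangle$ is symmetric in $X$ and $Y$
\cite[Chapter 7]{Lee}. Integrating by parts twice on each smooth piece and using
\eqref{Dt}, we find
\[
\delta\tilde J=\int_a^b\big\langle\D^2\eta+\tilde Q(\eta,\xi)\xi+P,\,x\big\rangle dt
+\sum_i\Big(\langle\Delta_i\D\eta,x(t_i)\rangle
-\langle\Delta_i\eta,\D x(t_i)\rangle\Big),
\]
where $\Delta_i$ denotes the jump at the break point $t_i$.

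Suppose that $g$ is critical. Curves $x$ supported away from the $t_i$ show that
$\D^2\eta+\tilde Q(\eta,\xi)\xi+P=0$ on each piece, which is \eqref{lifted} by
\eqref{HorD}. Since $x(t_i)$ and $\D x(t_i)$ are arbitrary, the jumps vanish too.
Thus $(g,\xi,\eta,\D\eta)$ is continuous and solves the same smooth first-order
system on every piece, so it is smooth. The converse follows from the same
formula for $\delta\tilde J$. If $\tilde V=V\circ\pi$, then $E_gP=\grad V(q)$ by
\eqref{test}, so \eqref{identity} holds with $P$ in place of $F(h)$. This gives the
last assertion.
\end{proof}

\begin{remark}
Proposition 4.10 of \cite{GC} allows an arbitrary $\tilde V$, and its proof takes
$\delta g$ horizontal, as in (b). Basic variations in the above sense cannot be
used in that generality. Let $G$ be the Heisenberg group with metric
$dx^2+dy^2+(dz-x\,dy)^2$, let $K$ be its center, and let $\tilde V=e^z$. Then
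$g(t)=(0,t,0)$ solves \eqref{lifted}. But for a nonzero bump function $\psi\ge0$
supported in $(a,b)$, the basic variation $g_s=(s\dot\psi,t,s\psi)$ has
$\delta\tilde J=\int_a^b\psi\,dt>0$. This distinction does not affect Theorem
\ref{thm:main}.
\end{remark}

\subsection{Reduction for bi-invariant metrics and symmetric spaces}\label{sec:bi}

\begin{corollary}\label{cor:bi}
In Theorem \ref{thm:main}, if the metric of $G$ is bi-invariant, then
$\eta=\dot\xi$ and \eqref{red2} reads
\begin{equation}\label{bi}
\dddot\xi+\Hor[\xi,\ddot\xi]+\big[\xi,\Ver[\dot\xi,\xi]\big]+F(h)=0 .
\end{equation}
If instead $[\s,\h]\subset\h$ and $[\h,\h]\subset\s$, then $\eta=\dot\xi$ and
\eqref{red2} reads $\dddot\xi+[\xi,[\dot\xi,\xi]]+F(h)=0$.
\end{corollary}

\begin{proof}
In both cases $[\s,\h]\subset\h$ and $\nabla^\h_xy=\frac12\Hor[x,y]$ for $x,y\in\h$.
In the first, this follows from $\ad^\dagger=-\ad$ and $[\s,\s]\subset\s$. In the
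second, $\nabla^\h_xy$ and $\Hor[x,y]$ both vanish. Hence $\eta=\dot\xi$. With
$c=\frac14\Hor[\xi,\Hor[\dot\xi,\xi]]$, Lemma \ref{lem:coeff} gives
\[
\D^2\eta=\dddot\xi+\Hor[\xi,\ddot\xi]-c,\qquad
\tilde Q(\eta,\xi)\xi=-c+2c+\big[\xi,\Ver[\dot\xi,\xi]\big].
\]
Adding these yields \eqref{bi}, which takes the second form when
$[\h,\h]\subset\s$.
\end{proof}

\begin{remark}
The third term of \eqref{bi} equals $[\xi,[\dot\xi,\xi]]-[\xi,\Hor[\dot\xi,\xi]]$. In
\cite[Proposition 4.15]{GC} the last bracket has coefficient $\frac34$ instead of
$1$. The value $1$ is the one that, for $K=\{e\}$, agrees with the equation
$\dddot\xi+[\xi,\ddot\xi]+F(h)=0$ of \cite[Corollary 3.7]{GC}.
\end{remark}

\subsection{Example: Reduction for the sphere}\label{sec:S2}

Let $G=\SO(3)$ and $\pi(g)=ge_3\in S^2$. Identify $\g$ with Euclidean $\R^3$ by
$\hat uv=u\times v$. Then $\h=e_3^\perp$ and $E_gu=g(u\times e_3)$, so \textbf{H1}
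holds for the round metric. For an obstacle at $e_3$, take $V(q)=f(e_3\cdot q)$
with $f$ smooth, $\Vext(g,g')=f(g'e_3\cdot ge_3)$ and $g_0=I$, so that $h=g$. We have
$e_3\cdot E_gu=u\cdot(e_3\times g^Te_3)$. By Corollary \ref{cor:bi}, the modified
cubics are the curves $q=ge_3$ with $\xi\perp e_3$ and
\[
\dddot\xi+\xi\times(\dot\xi\times\xi)+f'(e_3\cdot ge_3)\,e_3\times g^Te_3=0,
\qquad\dot g=g\hat\xi .
\]

\section{Conclusions}

The reduced obstacle avoidance equations are the equation of modified cubics
read in the frame $E_g$, as identity \eqref{identity} states. The connection in
this frame comes from a single Koszul computation, which is the same for $G/K$
as for $G$ and does not require $\h$ to be $\Ad_K$-invariant. Since \eqref{frame}
and \eqref{Dt} do not depend on the variational problem, they reduce in the same
way any equation built from $\dot q$, $D_t$, $R$ and $\grad V$.

\end{document}
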